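# Jumps of the bilevel loss and the exact bias of truncated backpropagation for the unrolled primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Backpropagation through the last $b$ of $L$ unrolled primal-dual iterations is a cheap substitute for the full gradient, and at a fixed nondegenerate parameter both have the same limit. We ask whether they also agree on average over the parameter. For dequantization with a learned analysis operator, they do not. The bilevel loss jumps across hypersurfaces, and we prove that the two terms of the backpropagation formula separate the two parts of its distributional gradient: the dual term converges to the classical gradient, while the primal term recovers exactly the fraction $b/L$ of the jump part. The jumps contribute an explicit multiple of $b^2/L$ to the variance. Hence, the variance stays bounded only for $b=O(\sqrt L)$, whereas the bias vanishes only for $b/L\to1$. Rescaling the primal term removes the bias with constant memory. No contraction or nondegeneracy is assumed.**

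***Index Terms*—unrolling, truncated backpropagation, bilevel optimization, primal-dual algorithm, dequantization**

## I. Introduction

We study how to learn the matrix $K\in\mathbb R^{k\times n}$ in the dequantization problem [1], [2]

$$y^*(K)\in\operatorname*{argmin}_{y\in P}\|Ky\|_1,\qquad P=\{y\in\mathbb R^n:\|y-x\|_\infty\le\eta/2\}. \tag{1}$$

The observation $x$, the width $\eta>0$ and a loss $\ell\in C^2(\mathbb R^n)$ are fixed, and the bilevel loss is $E(K)=\ell(y^*(K))$. We work on the open set $\Omega$ of matrices for which the optimal value $v(K)$ of (1) is positive. If $0\notin P$, it contains all injective matrices. The minimizer is unique for almost every $K\in\Omega$. However, (1) is a linear program, and its minimizer jumps whenever two vertices exchange optimality. The classical gradient $\nabla E$ contains no information about these jumps.

### A. Unrolling and truncation

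Let $Q=[-1,1]^k$. Starting from $y^0=\overline y^0=x$ and $\psi^0=0$, the algorithm of Chambolle and Pock [3] computes

$$\psi^{l+1}=\Pi_Q(\psi^l+\sigma K\overline y^l),\quad y^{l+1}=\Pi_P(y^l-\tau K^\top\psi^{l+1}),\quad \overline y^{l+1}=2y^{l+1}-y^l, \tag{2}$$

where $\Pi$ denotes the Euclidean projection. The step sizes $\sigma,\tau>0$ satisfy $\sigma\tau\|K\|_{\rm op}^2<1$. They may depend continuously on $K$, but are not differentiated. Brauer and Lorenz [1] derived the backward recursion

$$\delta_P^l=\mathcal J_P^l\big(\delta_P^{l+1}+\sigma K^\top(2\delta_D^{l+1}-\delta_D^{l+2})\big),\qquad \delta_D^l=\mathcal J_D^l\big(\delta_D^{l+1}-\tau K\delta_P^l\big) \tag{3}$$

with $\delta_P^{L+1}=\nabla\ell(y^L)$ and $\delta_D^{L+1}=\delta_D^{L+2}=0$. The diagonal matrices $\mathcal J_P^l$ and $\mathcal J_D^l$ have a one where $y^l$ and $\psi^l$, respectively, lie strictly between their bounds, and zeros elsewhere. Stopping after $b\le L$ backward steps yields $g=g_D+g_P$ with

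$$g_D=\sigma\sum_{l=L-b+1}^L\delta_D^l(\overline y^{l-1})^\top,\qquad g_P=-\tau\sum_{l=L-b+1}^L\psi^l(\delta_P^l)^\top. \tag{4}$$

For $b=L$, this is full backpropagation. The *constant-memory variant* proposed in [1] replaces $\overline y^{l-1},\psi^l,\mathcal J_P^l,\mathcal J_D^l$ in (3) and (4) by $y^L,\psi^L,\mathcal J_P^L,\mathcal J_D^L$. Our results hold for both variants.

### B. Previous work and contribution

Convergence results for unrolled derivatives usually concern a fixed parameter. They are available for contractions [4] and for strongly convex-concave saddle-point problems [5]. Under strong convexity, the truncation error decays exponentially in $b$ [6], and for contractions truncation can even reduce transient errors [7]. For (2), the limit of (4) was computed in [1] under the assumption that (3) decays geometrically. Recently, truncated differentiation of the primal-dual algorithm was shown to converge to the implicit gradient when the active set is locally fixed [8]. In these settings, the required $b$ does not grow with $L$.

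It is also known that pathwise gradients miss a boundary term at discontinuities [9], [10], and that steep continuous approximations trade this bias for variance [11]. These works do not determine what a truncated solver does with the boundary term.

We answer this question for (1). Let $\mu$ be the jump part of the distributional gradient of $E$, let $\varphi$ be a test function, and let $b,L\to\infty$. In Section II we prove that

$$\int\varphi\,(g-\nabla E)\,dK=\frac bL\int\varphi\,d\mu+o(1),\qquad \int\varphi\,\|g-\nabla E\|^2\,dK=\frac{b^2}L\big(\Gamma_2+o(1)\big)+o(1) \tag{5}$$

with an explicit constant $\Gamma_2$. The jump part is carried by $g_P$ alone, although $g_P\to0$ at almost every $K$. Section III shows by example that the limit of truncated backpropagation need not be the gradient of any objective.

The main difficulty is to control (2) at all nearly degenerate matrices simultaneously. For a fixed active set, the iterates combine a rotation and a drift [12], and the active set is identified in finite time [13], [14]. The identification bound in [13] is quadratic in the inverse nondegeneracy margin. This leaves margins below $L^{-1/2}$ uncontrolled, whereas (5) requires an exceptional set of volume $O(1/L)$. Lemma 3 provides the necessary estimate.

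## II. Theoretical analysis

Norms without a subscript are Euclidean or Frobenius norms. The constants $c,C>0$ may change from line to line and are uniform for $K$ in a fixed compact subset of $\Omega$. We omit the rounding of iteration indices.

### A. Degenerate matrices

For $w=(y,\psi)$, put $\Lambda(w)=\psi^\top Ky$ and $Aw=A_Kw=(K^\top\psi,-Ky)$. The map $A$ is skew-symmetric. The set $S(K)$ of saddle points of $\Lambda$ on $B=P\times Q$ consists of all $w\in B$ for which $-Aw$ lies in the normal cone $N_B(w)$. On this set, $\Lambda=v(K)>0$.

A coordinate of $w\in B$ is *free* if it lies strictly between its bounds, and *saturated* otherwise. A saturated coordinate $i$ of a saddle point is *degenerate* if $(Aw)_i=0$. The *face of $w$* is the smallest face of $B$ that contains $w$. Given a face, we denote its free primal and dual coordinates by $J$ and $I$, and their span by $V$. The map $A_V=\Pi_VA|_V$ has the kernel $\ker K_{IJ}\times\ker K_{IJ}^\top$. The $0\times0$ matrix counts as invertible.

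**Lemma 1.** *For $K\in\Omega$, there is a saddle point $w^\circ$ without degenerate coordinates. For its face $F^\circ$, the affine hull of $S(K)$ is $w^\circ+\ker A_V$. If $S(K)$ is a point, then $E$ is differentiable at $K$ and*

$$\nabla E(K)=-z\,(y^*)^\top,\qquad z_I=K_{IJ}^{-\top}(\nabla\ell(y^*))_J,\quad z_{I^c}=0. \tag{6}$$

*Outside an algebraic set $Z_2$ of codimension at least two, $S(K)$ is either a point or a segment whose endpoints have exactly one degenerate coordinate each.*

*Proof.* Every solvable linear program has a strictly complementary primal-dual solution [15]. Applied to $\min\{\sum_it_i:-t\le Ky\le t,\ y\in P\}$, this gives $w^\circ$. A point near $w^\circ$ is a saddle point if and only if it lies in $w^\circ+\ker A_V$. As $S(K)$ is convex, this identifies the affine hull. If the kernel is trivial, the same face stays optimal near $K$, and (6) follows by differentiating $(Ky^*)_I=0$.

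Within its affine hull, $S(K)$ is described by the bounds on the free coordinates of $F^\circ$ and by sign conditions on $(Aw)_i$ for the others. All these constraints are strict at $w^\circ$, and each tight constraint produces a degenerate coordinate. A vertex of $S(K)$ therefore has at least $\dim S(K)$ degenerate coordinates.

It remains to show that two degenerate coordinates occur only in codimension two. Fix a face, and enlarge $I,J$ by two indices in total to $I',J'$. Consider the triples $(K,y,\psi)$ with $(y,\psi)$ in the face, $(Ky)_{I'}=0$, $(K^\top\psi)_{J'}=0$ and $\psi^\top Ky>0$. These conditions force $y_{J'^c}\ne0$ and $\psi_{I'^c}\neq0$. For fixed $(y,\psi)$, the $|I|+|J|+2$ linear equations for $K$ are thus independent, as can be seen from the disjoint blocks $K_{I'J'^c}$ and $K_{I'^cJ'}$. The triples form a semialgebraic set of dimension at most $kn-2$. Let $Z_2$ be the Zariski closure of the union of the projections of these finitely many sets. □

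If $S(K)$ is a segment, its unit direction has the form $e=(d,0)$ or $e=(0,d)$. Let $W$ be the set of $K\in\Omega\setminus Z_2$ of the first kind. For $K\in W$, we write $S(K)=[y^-,y^+]\times\{\psi^*\}$ with $d$ pointing from $y^-$ to $y^+$. With the Hausdorff measure $\mathcal H$ of dimension $kn-1$, we define

$$\mu=\big(\ell(y^-)-\ell(y^+)\big)\,\nu\ \mathcal H|_W,\qquad \nu=\psi^*d^\top/\|\psi^*\|. \tag{7}$$

This matrix-valued measure does not depend on the labeling of the endpoints.

Next, we call a face $F$ *admissible* if both of its saturated parts $y_{J^c}$ and $\psi_{I^c}$ are nonzero. We call it *$\varepsilon$-stationary* if, in addition, $\|\Pi_VAw\|\le\varepsilon$ for some $w\in F$. For admissible $F$, consider the matrices with

$$\operatorname{rank}K_{IJ}=m,\qquad K_{IJ^c}\,y_{J^c}\in\operatorname{ran}K_{IJ},\qquad K_{I^cJ}^\top\,\psi_{I^c}\in\operatorname{ran}K_{IJ}^\top .$$

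They form a semialgebraic set of codimension $(|I|-m)(|J|-m)+(|I|-m)+(|J|-m)$. Let $Z_1$ be the Zariski closure of the union of these sets over all admissible faces and all $m<\max(|I|,|J|)$. Define $Z_3\subset Z_1$ in the same way with $m<\min(|I|,|J|)$. Then $Z_j$ has codimension at least $j$. We set

$$s=s(K)=\min\{1,\operatorname{dist}(K,Z_3)\}.$$

Since $v(K)>0$, the face $F^\circ$ is $0$-stationary. Consequently, $S(K)$ is a point for $K\in\Omega\setminus Z_1$. In particular, $W\subset Z_1$, and $\mu$ is locally finite.

**Lemma 2.** *Let $F$ be $\varepsilon$-stationary. If $|I|\ne|J|$, then $\operatorname{dist}(K,Z_1)\le C\varepsilon$. Moreover, all $\min(|I|,|J|)$ singular values of $K_{IJ}$ are at least $cs-C\varepsilon$.*

*Proof.* Rank-one changes of size $O(\varepsilon)$ in $K_{IJ^c}$ and $K_{I^cJ}$ make $F$ $0$-stationary, which gives the first claim. For the second, first remove the smallest singular value $s'$ from $K_{IJ}$ and then make the same correction. The resulting matrix lies in $Z_3$, so that $s\le C(s'+\varepsilon)$. □

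In particular, (6) gives $\|\nabla E\|\le C/s$ outside $Z_1$.

As in the probabilistic analysis of condition numbers [16], we convert distances into volumes. Let $Z\subset\mathbb R^{N}$ be an algebraic set of codimension at least $m$. By [17], the points of a ball of radius $\delta$ that are within distance $\varepsilon\le\delta$ of $Z$ have volume at most $C\varepsilon^m\delta^{N-m}$, uniformly in the ball. Within a bounded set, it follows for $\varepsilon>0$ and $\delta\le1$ that

$$\operatorname{vol}\{\operatorname{dist}(\cdot,Z)\le\delta\}\le C\delta^m,\qquad \operatorname{vol}\{\operatorname{dist}(\cdot,Z)\le\delta,\ \operatorname{dist}(\cdot,Z_1)\le\varepsilon\}\le C\varepsilon\delta^{m-1}. \tag{8}$$

For the second bound, cover the first set by $O(\delta^{m-N})$ balls of radius $\delta$ and apply the estimate to $Z_1$ in each ball.

### B. Forward pass

We use the proximal point form of (2) from [18]. Put $w^l=(y^l,\psi^{l+1})$ and $u^l=w^l-w^{l-1}$, and let $F_l$ be the face of $w^l$. For $l\ge1$, (2) is equivalent to

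$$\zeta^l:=-Aw^l-Mu^l\in N_B(w^l),\qquad M=\begin{pmatrix}\tau^{-1}\mathrm{Id}&-K^\top\\-K&\sigma^{-1}\mathrm{Id}\end{pmatrix}\succ0. \tag{9}$$

Let $r_l=\|u^l\|_M=\langle Mu^l,u^l\rangle^{1/2}$ and $a^l=u^l-u^{l-1}$. Multiplying $\zeta^l-\zeta^{l-1}=-Au^l-Ma^l$ by $u^l$ gives

$$r_{l-1}^2-r_l^2=\|a^l\|_M^2+2\kappa_l,\qquad \kappa_l:=\langle\zeta^l-\zeta^{l-1},u^l\rangle\ge\langle\zeta^l,u^l\rangle\ge0. \tag{10}$$

Similarly, $\|w^l-w^*\|_M^2+r_l^2\le\|w^{l-1}-w^*\|_M^2$ for $w^*\in S(K)$. Thus $r_l$ is nonincreasing and $r_l\le Cl^{-1/2}$. The iterates converge to a saddle point [3].

By (9), changing the primal part of $w^l$ within $P$ can lower $\Lambda$ by at most $Cr_l$ times the size of the change. Likewise, changing the dual part can raise $\Lambda$ by at most that much. Exchanging the two parts one after the other, we obtain

$$|\Lambda(w^l)-\Lambda(w^m)|\le Cr_m\|w^l-w^m\|\qquad\text{for }l\ge m. \tag{11}$$

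In particular, $|\Lambda(w^m)-v(K)|\le Cr_m$. This has the following consequence.

**(S)** *If $r_{l-1}\le c$, then $F_{l-1}\cap F_l\neq\emptyset$, and every face of $F_{l-1}$ or $F_l$ that contains $F_{l-1}\cap F_l$ is $Cr_{l-1}$-stationary.*

Indeed, no coordinate can move from one bound to the other in a short step. Hence, the intersection contains a point $w$ within $\|u^l\|$ of both iterates, and (9) gives $\|\Pi_VAw\|\le Cr_{l-1}$. If the face were not admissible, we would have $|\Lambda(w)|\le Cr_{l-1}$, which contradicts $\Lambda(w)\ge v(K)-Cr_{l-1}$.

The next lemma shows that, away from $Z_3$, the time needed to reach $r_l<\varepsilon$ is of order $1/\varepsilon$ rather than $1/\varepsilon^2$.

**Lemma 3.** *Let $s>0$ and $r_m\le cs$, and let $D$ be the diameter of $\{w^m,\dots,w^{m+T}\}$. If $r_{m+T}\ge\varepsilon$ for some $\varepsilon\in(0,1/2)$, then*

$$T\le C\Big(\frac{\log(1/\varepsilon)}{s^2}+\frac D{s\varepsilon}\Big). \tag{12}$$

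*Proof.* It suffices to prove $T\le C(s^{-2}+D/(sr))$ when $r/2\le r_l\le r$ on the whole interval, since summation over dyadic values of $r$ then gives (12). All sums below range over $m<l<m+T$. Write $u^l=(u_y^l,u_\psi^l)$ and put

$$p_l=\|u_y^l\|/\sqrt\tau,\qquad q_l=\|u^l_\psi\|/\sqrt\sigma,\qquad \alpha_l=\|a^l\|+\|a^{l+1}\|.$$

Then $r_l\le p_l+q_l\le Cr_l$, and (10) gives $\sum(\alpha_l^2+\kappa_l)\le Cr^2$.

First, we show that one of the two speeds is usually small. Let $I,J,V$ belong to $F_{l-1}\cap F_l$. If coordinate $i$ is saturated at time $j\in\{l-1,l\}$, then $u_i^ju_i^{j+1}\le0$, and therefore $|u_i^l|\le|a_i^{j+1}|$. Hence $\|u^l-\Pi_Vu^l\|\le\alpha_l$. Both $\zeta^{l-1}$ and $\zeta^l$ vanish on $V$, so $\Pi_VAu^l=-\Pi_VMa^l$. Together, this gives $\|A_V\Pi_Vu^l\|\le C\alpha_l$. By (S) and Lemma 2, one of the maps $K_{IJ}$ and $K_{IJ}^\top$ is bounded below by $cs$. We conclude that

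$$\min(p_l,q_l)\le C\alpha_l/s. \tag{13}$$

Second, inserting (9) into $\Lambda(w^l)-\Lambda(w^{l-1})=\langle K^\top\psi^l,u_y^l\rangle+\langle Ky^l,u_\psi^l\rangle$ yields

$$\Lambda(w^l)-\Lambda(w^{l-1})=q_l^2-p_l^2-\langle Ku_y^l,u_\psi^l\rangle-\langle\zeta_y^l,u_y^l\rangle+\langle\zeta_\psi^l,u_\psi^l\rangle. \tag{14}$$

The first inner product has modulus at most $p_lq_l$. The other two are nonnegative, and their sum is at most $\kappa_l$.

Third, we sum (14) with suitable signs. Let $\chi_l$ be the projection of $4(q_l-p_l)/r$ onto $[-1,1]$. Call $l$ exceptional if $\alpha_l>c_0sr$, where $c_0$ is a small constant. There are at most $C/s^2$ exceptional indices. For every other index, (13) gives $\min(p_l,q_l)\le r/16$, and thus $\max(p_l,q_l)\ge7r/16$. Moreover, $q_l-p_l$ changes by at most $r/8$ in the next step. For such $l$, it follows that

$$\chi_{l+1}=\chi_l=\operatorname{sign}(q_l-p_l),\qquad \chi_l\big(\Lambda(w^l)-\Lambda(w^{l-1})\big)\ge r^2/8-\kappa_l.$$

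For exceptional $l$, the left side of the last inequality is at least $-Cr^2-\kappa_l$. The Cauchy-Schwarz inequality over the exceptional indices gives $\sum|\chi_{l+1}-\chi_l|\le C/s$. Summation by parts and (11) now show that

$$(T-1)r^2/8-Cr^2/s^2\le\sum\chi_l\big(\Lambda(w^l)-\Lambda(w^{l-1})\big)\le CrD/s,$$

which is the required bound. □

### C. Backward pass

For a coordinate subspace $V$, let $R_V\lambda$ be the unique $\lambda'\in V$ with $\Pi_VM(\lambda'-\lambda)=A_V\lambda'$. In terms of $\lambda^l=(\tau\delta_P^l,\sigma\delta_D^{l+1})$, the recursion (3) reads

$$\lambda^L=(\tau\mathcal J_P^L\nabla\ell(y^L),0),\qquad \lambda^l=R_{V_l}\lambda^{l+1}\quad(0\le l<L).$$

Here $V_l$ belongs to $F_l$ or, in the constant-memory variant, to the face of $(y^L,\psi^L)$. The latter equals $F_L$ whenever $F_{L-1}=F_L$. We write $M_V=\Pi_VM|_V$.

**Lemma 4.** *The map $R_V$ is nonexpansive in $\|\cdot\|_M$. Let $\Pi_0$ be the orthogonal projection onto $\ker A_V$, and let the nonzero singular values of $K_{IJ}$ be at least $s'\in(0,1]$. Then, for $\lambda\in V$,*

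$$\|R_V^j\lambda-\Pi_0\lambda\|\le C\exp(-cs'^2j)\|\lambda\|.$$

*If $A_V$ is invertible, then $\sum_{j\ge1}R_V^j\lambda=-A_V^{-1}M_V\lambda$. The same statements hold with $-A$ in place of $A$.*

*Proof.* Multiplying the defining equation by $\lambda'$ gives $\|\lambda\|_M^2=\|\lambda'\|_M^2+\|\lambda-\lambda'\|_M^2$. The kernel of $A_V$ is fixed pointwise by $R_V$. It is also invariant under $M_V$, so its orthogonal complement in $V$ is invariant under $R_V$. On this complement, $\|\lambda-\lambda'\|_M\ge c\|A_V\lambda'\|\ge cs'\|\lambda'\|_M$, which proves the decay. The series is evaluated by telescoping the defining equation. □

In particular, we always have $\|g_D\|+\|g_P\|\le Cb$. Outside a small set, much more is true.

**Lemma 5.** *There is a constant $C_1$ such that, for large $L$, for $1\le b\le L$ and for $K$ outside*

$$X_L=\{s\le L^{-2/5}\}\cup\{\operatorname{dist}(\cdot,Z_1)\le C_1/(Ls)\},$$

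*it holds that*

$$\|g_D-\nabla E\|+\|g_P\|\le Cs^{-1}\exp(-cs^2b)+L^{-2}. \tag{15}$$

*Proof.* We have $r_{L/4}\le CL^{-1/2}\le cs$ and $s^{-2}\log L=o(L)$. Lemma 3 therefore gives $r_{L/2}\le C_0/(Ls)$ for some constant $C_0$. Suppose that $F_{l-1}\ne F_l$ for some $l>L/2$. Then (S) applies to two faces that differ in one free coordinate, and one of them has $|I|\ne|J|$. For large $C_1$, this contradicts Lemma 2.

Hence, $F_l$ is constant for $l\ge L/2$. Since $w^l\to w^\circ$ and $\zeta^l\to-Aw^\circ$, this face is $F^\circ$, for which $\|A_V^{-1}\|\le C/s$. From time $L/2$ on, (9) says that $w^l-w^\circ$ follows the recursion of Lemma 4 with $-A$. Thus $w^l-w^\circ$ for $l\ge3L/4$, and $\lambda^l$ for $l\le3L/4$, are $O(\exp(-cL^{1/5}))$.

Up to a total error of $L^{-2}$, we may therefore replace the iterates in (4) by $w^\circ$, and $\lambda^{L-j}$ by $R_V^j\lambda^*$, where $\lambda^*=(\tau(\nabla\ell(y^*))_J,0)$. By Lemma 4,

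$$\sum_{j\ge0}R_V^j\lambda^*=\lambda^*-A_V^{-1}M_V\lambda^*=(0,-z)$$

with $z$ from (6). The tail after the index $j$ is $-A_V^{-1}M_VR_V^j\lambda^*$. Taking $j=b-1$ for $g_P$ and $j=b$ for $g_D$ gives (15). □

So far, truncation appears harmless: if $b\to\infty$, then $g\to\nabla E$ at every $K\in\Omega\setminus Z_1$. Its effect shows only at distance $1/L$ from $Z_1$.

Let $K_0\in\Omega\setminus(Z_2\cup Z_3)$, and suppose that $S(K_0)$ is a segment with direction $e$ and with $w^\circ,F^\circ$ as in Lemma 1. Put $\omega=\tau$ if $e=(d,0)$, and $\omega=\sigma$ if $e=(0,d)$. The block of $F^\circ$ has full rank. Near $K_0$, the kernel of $A_V$ is therefore spanned by a smooth unit vector $e(K)$ with $e(K_0)=e$. Define

$$\gamma(K)=\langle A_Ke(K),w^\circ\rangle=-\langle e(K),A_{K-K_0}w^\circ\rangle.$$

In the two cases, $\nabla\gamma(K_0)$ equals $-\psi^*d^\top$ and $d\,(y^*)^\top$, respectively. It is nonzero because $v(K_0)>0$. Moreover, $\gamma(K)=0$ means that $\Pi_VA_Kw^\circ\in\operatorname{ran}A_V$, which implies $K\in Z_1$.

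**Lemma 6.** *Let $K_0\in\Omega\setminus(Z_2\cup Z_3)$ and $H\in\mathbb R^{k\times n}$. Evaluate (4) at $K_L=K_0+H/L$, where $b\le L$ and $b\to\infty$. If $S(K_0)$ is a point, then $(g_D,g_P)/b\to0$.*

*Otherwise, let $w^\infty$ be the limit of the iterates for $K_0$, and put*

$$\beta=\langle\nabla\gamma(K_0),H\rangle,\qquad \hat w=(\hat y,\hat\psi)=w^\infty+\omega\beta e.$$

*If $\beta\ne0$ and $\hat w$ is not an endpoint of $S(K_0)$, then $g_D/b\to0$ and*

$$\frac{g_P}b\to\begin{cases}-\tau\langle\nabla\ell(\hat y),d\rangle\,\psi^*d^\top&\text{if }K_0\in W\text{ and }\hat w\in S(K_0),\\0&\text{otherwise.}\end{cases}$$

*Proof.* Each iterate depends continuously on $K$. Hence, we can choose $m_L\to\infty$ with $m_L=o(L)$ such that the iterates for $K_L$ satisfy $w^{m_L}\to w^\infty$. By (9), the bound $r_l\le Cl^{-1/2}$ and compactness,

$$\operatorname{dist}(w^l,S(K_0))\to0\quad\text{and}\quad\zeta^l+A_{K_0}w^l\to0\quad\text{uniformly in }l\ge m_L.$$

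Near a saddle point, its nondegenerate coordinates therefore keep their status as free or saturated in $w^l$. If $S(K_0)$ is a point, then $F_l=F^\circ$ for $l\ge m_L$, and Lemma 4 shows that $g_D$ and $g_P$ are bounded.

Now let $S(K_0)=[w^-,w^+]$, with $e$ pointing towards $w^+$ and oriented so that $\beta>0$. Put $e_L=e(K_L)$ and $\xi_l=\omega\langle e_L,Mw^l\rangle$. At $K_0$ we have $\omega\langle e,Me\rangle=1$. Up to $o(1)$, the number $\xi_l$ is thus an arclength coordinate on the segment, with some range $[\xi^-,\xi^+]$. From (9),

$$\xi_l-\xi_{l-1}=\omega\big(\gamma(K_L)+\vartheta_l\big),\qquad \vartheta_l=\langle Ae_L,w^l-w^\circ\rangle-\langle e_L,\zeta^l\rangle, \tag{16}$$

where $L\gamma(K_L)\to\beta$. The vector $e_L$ is supported on the free coordinates of $F^\circ$, and $Ae_L$ on the saturated ones. Only coordinates whose status differs from that in $F^\circ$ contribute to $\vartheta_l$.

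Away from $w^-$, the only such coordinate can be the degenerate coordinate $i$ of $w^+$. By symmetry, let $w_i^+$ be an upper bound. If $i$ is free in $F^\circ$, then $e_i>0$ and $\zeta_i^l\ge0$. Otherwise, $(A_{K_0}e)_i>0$ and $w_i^l\le w_i^\circ$. In both cases, $\vartheta_l\le0$ for large $L$. In the same way, $\vartheta_l\ge0$ away from $w^+$. For each $\varepsilon>0$ and large $L$, induction in (16) gives

$$\min\{\xi^+-\varepsilon,\ \xi_{m_L}+(l-m_L)\omega\gamma(K_L)\}\le\xi_l\le\max\{\xi_{m_L},\xi^-+\varepsilon\}+(l-m_L)\omega\gamma(K_L).$$

Since also $\xi_l\le\xi^++o(1)$, we obtain

$$w^l=\Pi_{S(K_0)}\big(w^\infty+(l/L)\,\omega\beta e\big)+o(1)\qquad\text{uniformly for }m_L\le l\le L.$$

Suppose first that $\hat w\in S(K_0)$. For each $\varepsilon>0$ and large $L$, we then have $F_l=F^\circ$ for $\varepsilon L\le l\le L$. In this range, Lemma 4 gives $\lambda^l=\Pi_0\lambda^L+O(\exp(-c(L-l)))$. The vector $\Pi_0\lambda^L$ tends to $\tau\langle\nabla\ell(\hat y),d\rangle e$ if $e=(d,0)$, and it vanishes if $e=(0,d)$. At most $\varepsilon b$ of the bounded summands in (4) have $l<\varepsilon L$. Dividing by $b$ and letting $\varepsilon\to0$ proves the claim.

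Suppose now that $\hat w\notin S(K_0)$. Then there are $0<t_0<t_1<1$ such that $w^l=w^++o(1)$ for $t_0L\le l\le L$. Lemma 3, with $D=o(1)$ and $s\ge c$, gives $r_{t_1L}=o(1/L)$. On the other hand, $F_l=F^\circ$ implies $\vartheta_l=0$, and hence $r_l\ge c/L$ by (16). For all $l\in[t_1L,L]$, the face $F_l$ is therefore the one obtained from $F^\circ$ by changing the status of $i$.

The block of this face is invertible at $K_0$. Indeed, for $e=(d,0)$ we have either deleted a column with $d_i\ne0$ or added a row that is not orthogonal to $d$, and the other case is transposed. By Lemma 4, $g_D$ and $g_P$ are bounded. □

### D. Bias and variance

**Theorem 7.** *Let $\varphi\in C_c(\Omega)$ and $1\le p<3$. If $b\le L$ and $b\to\infty$, then*

$$\int|\varphi|\,\|g_D-\nabla E\|\,dK\to0, \tag{17}$$

$$\int\varphi\,g_P\,dK=\frac bL\Big(\int\varphi\,d\mu+o(1)\Big)+O(1/b), \tag{18}$$

$$\int\varphi\,\|g-\nabla E\|^p\,dK=\frac{b^p}L\big(\Gamma_p+o(1)\big)+O\big(b^{-(3-p)/2}\big), \tag{19}$$

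*where, with $dy$ denoting arclength,*

$$\Gamma_p=\int_W\varphi\,(\tau\|\psi^*\|)^{p-1}\int_{[y^-,y^+]}|\langle\nabla\ell(y),d\rangle|^p\,dy\,d\mathcal H.$$

*Proof.* All sets are intersected with $\operatorname{supp}\varphi$. Choose an algebraic set $Z$ of codimension at least two that contains $Z_2$, $Z_3$ and all points of $Z_1$ near which $Z_1$ is not a smooth hypersurface. We split $X_L$ into the shells $t/2<s\le t$ with $t=1,\frac12,\frac14,\dots$, and apply (8) to both $Z_3$ and $Z$. This gives $\operatorname{vol}X_L\le C/L$ and

$$\operatorname{vol}\big(X_L\cap\{\operatorname{dist}(\cdot,Z)\le\delta\}\big)\le CL^{-6/5}+C\sum_t\frac{\min(t^2,\delta)}{Lt}\le CL^{-6/5}+\frac{C\sqrt\delta}L. \tag{20}$$

The same shells show that

$$\int s^{-p}\exp(-cs^2b)\,dK\le C\sum_tt^{3-p}\exp(-ct^2b)\le Cb^{-(3-p)/2}. \tag{21}$$

In particular, $s^{-p}$ is integrable. By Lemma 5, the complement of $X_L$ contributes $O(1/b)$ to (17) and (18), and $O(b^{-(3-p)/2})$ to (19).

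On $X_L$, we claim that every continuous function $\Theta$ with $\Theta(0,0)=0$ satisfies

$$L\int_{X_L}\varphi\,\Theta\Big(\frac{g_D}b,\frac{g_P}b\Big)dK\to\int_W\frac{\varphi}{\tau\|\psi^*\|}\int_{[y^-,y^+]}\Theta\big(0,-\tau\langle\nabla\ell(y),d\rangle\psi^*d^\top\big)\,dy\,d\mathcal H. \tag{22}$$

The integrands are bounded and $\mathcal H(Z)=0$. By (20) and a cutoff, we may thus assume that $\varphi$ vanishes near $Z$. Then $s\ge c$ on its support, and $X_L$ lies in the tube $\{\operatorname{dist}(\cdot,Z_1)\le R/L\}$ for every sufficiently large fixed $R$. We may integrate over the entire tube, because its volume is $O(1/L)$ and, by Lemma 5, the integrand is uniformly $o(1)$ outside $X_L$.

Parametrize the tube by $K=K_0+h\nu/L$, where $K_0\in Z_1$, $\nu$ is a unit normal and $|h|\le R$. Then $L\,dK=(1+o(1))\,dh\,d\mathcal H(K_0)$. If $S(K_0)$ is a segment, the hypersurface $Z_1$ coincides locally with $\{\gamma=0\}$, so $\nu$ is parallel to $\nabla\gamma(K_0)$. Hence, for every $K_0$, Lemma 6 applies to $H=h\nu$ for all but at most three values of $h$. The limit vanishes unless $K_0\in W$. There, we take $\nu$ from (7) and obtain

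$$\hat y=y^\infty-h\tau\|\psi^*\|d.$$

For large $R$, this point traverses all of $[y^-,y^+]$. Dominated convergence and the substitution $y=\hat y$ prove (22).

Taking for $\Theta$ the norm of the first argument gives (17), since $\int_{X_L}\|\nabla E\|\,dK\to0$. Taking the second argument gives (18).

Finally, taking the $p$-th power of the norm of the sum gives $\int_{X_L}\varphi\|g\|^p\,dK=(\Gamma_p+o(1))b^p/L$. To replace $g$ by $g-\nabla E$, we use

$$\big|\|g-\nabla E\|^p-\|g\|^p\big|\le C(b^{p-1}s^{-1}+s^{-p}).$$

Where $s\ge b^{-1/2}$, this is at most $Cb^{p-1/2}$ and contributes $o(b^p/L)$. On the rest of $X_L$, it is at most $C(b^p+s^{-p})$. That set has volume $o(1/L)$ by (20), and the integral of $s^{-p}$ over it is $O(b^{-(3-p)/2})$ by (21). This proves (19). □

**Corollary 8.** *The distributional gradient of $E$ on $\Omega$ is $\nabla E\,dK+\mu$. Let $K$ be random with a density $\varphi\in C_c^1(\Omega)$, and let $g^*=\nabla_H\,\mathbb E[E(K+H)]\big|_{H=0}$ be the gradient of the expected loss. For $b\le L$ and $b\to\infty$, the following holds.*

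1. *The bias is $\mathbb E[g]-g^*=-(1-b/L)\int\varphi\,d\mu+o(1)$.*
2. *If $\Gamma_2>0$, the variance $\mathbb E\|g-\mathbb E[g]\|^2$ is bounded if and only if $b=O(\sqrt L)$. For $b=L$, it equals $(\Gamma_2+o(1))L$.*
3. *If $b/\sqrt L\to\infty$, then $\mathbb E[g_D+(L/b)g_P]\to g^*$.*

*Proof.* To identify the distributional gradient, take any $\varphi\in C_c^1(\Omega)$, step sizes that are constant near its support, and full backpropagation. Then $g$ is almost everywhere the gradient of the locally Lipschitz function $K\mapsto\ell(y^L)$ [1, Lemma 1]. This function converges boundedly and almost everywhere to $E$. By (17) and (18),

$$-\int E\,\nabla\varphi\,dK=\lim_{L\to\infty}\int\varphi\,g\,dK=\int\varphi\,\nabla E\,dK+\int\varphi\,d\mu.$$

For a density $\varphi$, the left side is $g^*$. The three assertions now follow from (17)–(19), because $\mathbb E[g]$ is bounded and $\mathbb E\|\nabla E\|^2<\infty$. □

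Note that $\int\varphi\,d\mu\ne0$ implies $\Gamma_2>0$. In that case, no choice of $b\to\infty$ gives both vanishing bias and bounded variance. The third assertion removes the bias of the constant-memory variant by changing a single scalar factor. It does not avoid the variance, which is at least $(\Gamma_2+o(1))L$ by (22).

## III. Examples

Jumps are present whenever $n\ge2$ and $0\notin P$. To see this, assume without loss of generality that $y_1>0$ on $P$. Take the first column of $K$ close to $(1,\dots,1)^\top$ and the others small, so that $Ky>0$ on $P$. If the second column is the only one that sums to zero, the minimizers form an edge of $P$. Thus $\mathcal H(W)>0$. For a squared loss, $\Gamma_2>0$ for every density that is positive at such a matrix.

The following instance can be computed by hand. Let $k=n=2$, $P=[2,3]\times[0,1]$ and $\ell(y)=\frac12\|y-(2,0)^\top\|^2$. Consider

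$$K_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad \frac{d}{d\theta}K_\theta=K_\theta U,\qquad U=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

For every $K\in\Omega$, scaling shows that $y_1^*=2$. For $|\theta|<\pi/4$, we find $y_2^*(K_\theta)=\Pi_{[0,1]}(2\tan\theta)$, and the problem has period $\pi/2$. The loss is therefore a sawtooth. It rises continuously from $0$ to $1/2$ and drops back at $K_{\pi/4}$, which is the discrete cosine transform of size two.

For $\sigma\ge1$ and $\theta$ near $\pi/4$, we have $\psi^l=(1,1)^\top$ for all $l\ge1$, and

$$y_2^l=\Pi_{[0,1]}\big(\tfrac12-l\tau(\sin\theta-\cos\theta)\big).$$

For large $L$, it follows that $g_D=0$ and, for almost every such $\theta$,

$$\langle g_P,K_\theta U\rangle=\frac bL\,\frac d{d\theta}\ell(y^L).$$

Each iteration contributes the same share of the drift along the edge, and truncation keeps $b$ of these $L$ shares. At $\theta=\pi/4$, we have $\delta_P^l=(0,\frac12)^\top$ for all $l$. Contrary to a remark in [1, Sec. III], invertibility of $K$ alone therefore does not make (3) decay. The relevant kernel is that of $K_{IJ}$.

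The missing share has a global effect. At almost every $K\in\Omega$, (6) gives

$$\langle\nabla E,KU\rangle=\begin{cases}y_2^*\big(2+(y_2^*)^2/2\big)&\text{if }0<y_2^*<1,\\0&\text{otherwise.}\end{cases}$$

Let $\varphi\in C_c^\infty(\Omega)$ be a density that is invariant under right multiplication by rotations and positive on the orthogonal matrices. The field $\varphi(K)KU$ is divergence-free, so its pairing with every distributional gradient is zero. If $b\to\infty$ and $b/L\to\rho<1$, Theorem 7 and Corollary 8 yield

$$\mathbb E\langle g,KU\rangle\to(1-\rho)\,\mathbb E\langle\nabla E,KU\rangle>0.$$

Truncated backpropagation thus reports a net change of the loss around closed circles of matrices. Its weak limit $\nabla E\,dK+\rho\mu$ is not the gradient of any distribution.

## IV. Conclusion

For unrolled dequantization, full and truncated backpropagation have the same limit at almost every matrix, but they differ on average. The dual term recovers the classical gradient, and the primal term recovers the fraction $b/L$ of the jumps at a variance of order $b^2/L$. This is consistent with the greater stability of truncated training reported in [1], but it does not establish the cause of that observation. Our averages are taken over $K$, our constants depend on the dimensions, and we use exact Jacobians, whereas the experiments in [1] modify the primal one. It remains open how large the jump part is for learned operators of realistic size, and whether the rescaled gradient improves training.
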